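# Sharp memory thresholds for tracking via Neural ODEs with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz-Balet, Affili and Zuazua tracked many trajectories in $\mathbb R^d$ with one Neural ODE carrying $m=2d$ memory states, and asked whether that many are needed. Mere approximate tracking does not need them, but exact or efficient tracking does. We prove that their system tracks all finite collision-free families of polygonal trajectories exactly, with $L^\infty$ controls, if and only if $m\ge 2d$. The necessity holds for every locally Lipschitz state equation with finitely many parameters.

We then find the optimal error for controls made of $K$ polynomial pieces of degree $g$, under a fixed, sufficiently large bound on the weights and their derivatives. For $d+m\ge2$ and sufficiently many collision-free, piecewise smooth targets with generic corners at a common time, the error is of exact order
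$$K^{-1-\min\{\lfloor m/2d\rfloor,\;g+1\}}.$$
For generic smooth targets, $2d$ is replaced by $d$.

## 1 Introduction

### 1.1 Objectives

We study the Memory NODE of Ruiz-Balet, Affili and Zuazua [9],
$$
\begin{cases}
\dot x=W\vec\sigma(Ax+Cp+b_1)+b_2,\\
\dot p=u\,\sigma(\langle c,x\rangle+f),\\
x(-\tau)=\xi,\qquad p(-\tau)=0.
\end{cases}\tag{1.1}
$$
Here $x\in\mathbb R^d$ is the state, $p\in\mathbb R^m$ is the memory, $\sigma$ is the ReLU and $\vec\sigma$ applies it componentwise. The matrices $W,A$ are $d\times d$ and $C$ is $d\times m$. The control $\omega=(W,A,C,b_1,b_2,u,c,f)$ is a bounded measurable function on $(-\tau,T)$, with $\tau,T>0$.

Given distinct inputs $\xi_1,\dots,\xi_N$ and targets $y_i:[0,T]\to\mathbb R^d$, one looks for a single control whose solutions $(x_i,p_i)$ satisfy $x_i\approx y_i$ on $[0,T]$. In [9] the targets are replaced by polygonal paths with common corner times, which are then followed using two registers of dimension $d$. The authors leave open whether the resulting size $m=2d$ is intrinsic or an artefact of their proof.

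If the accuracy may be bought at any cost, almost no memory is needed (Remark 3.5). We show that $2d$ is nevertheless a sharp threshold, in every dimension and in two senses.

First, it is the least memory with which polygonal paths can be followed exactly, and no change of activation function or enlargement of the network lowers it.

Second, it is the point at which the optimal rate changes. For bounded piecewise constant controls with $K$ pieces, and sufficiently many generic collision-free targets, the exact orders are as follows ($d+m\ge2$).

| | $m<d$ | $d\le m<2d$ | $m\ge 2d$ |
|---|---|---|---|
| smooth targets | $K^{-1}$ | $K^{-2}$ | $K^{-2}$ |
| piecewise smooth targets with a common corner time | $K^{-1}$ | $K^{-1}$ | $K^{-2}$ |

In the second row, $2d-1$ memory states give the same order as none, and no amount of memory improves on $2d$. With piecewise polynomial controls of high enough degree, each further block of $2d$ states gives exactly one more order.

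### 1.2 Context and notation

Simultaneous control of Neural ODEs at the final time has been obtained by explicit constructions [10] and by geometric methods [1]. The number of switches for that problem is studied in [2]. Gugat [7] obtains exact ensemble controllability along pairwise disjoint trajectories by taking sufficiently large networks. Here the architecture is fixed while $N$ is large.

The lower bounds we know for the number of auxiliary coordinates rest on the injectivity of the flow, as in [5]. For uniform approximation of maps, $d$ extra coordinates are necessary when $d=2$ by Hwang [8], and when $d\in\{2,3,4,7,8\}$ by Chu and Weinkove [3]. Injectivity cannot force more than $d$ coordinates, because $\xi\mapsto(M(\xi,t),\xi)$ is injective for every target $M$. Our obstruction comes instead from counting derivatives on the two sides of a corner. Comparing the number of derivatives with the number of parameters is a classical device, used already by Hilbert in connection with his thirteenth problem.

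Our constructions use several earlier ideas. The triangular writing procedure and the use of a spare register come from [9, 10]. The upper bound $K^{-1}$ is the usual rate for chattering controls; see [11]. Gaining orders of accuracy through a chain of integrators is familiar from sigma-delta modulation [4], and storing polynomial coefficients in a memory is familiar from [6].

We measure the error by
$$E_\infty=\sup_{0\le t\le T}\max_i|x_i(t)-y_i(t)|,\qquad E_1=\int_0^T\max_i|x_i(t)-y_i(t)|\,dt\le TE_\infty .$$
The targets are *collision-free* if $y_i(t)\ne y_j(t)$ for all $t$ and all $i\neq j$. We write $\mathrm{TV}$ for the essential total variation on $(0,T)$, which may be infinite.

By Gronwall's lemma, a bound $|\omega|\le R$ in (1.1) bounds the solutions and their Lipschitz constants in terms of $R$, the inputs, the dimensions and $T+\tau$. We use this without further mention.

### 1.3 Organization of the paper

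- Section 2 states the results on exact tracking. They are proved in Appendix A.
- Section 3 states the optimal rates and explains the ideas behind them. They are proved in Appendix B.
- Section 4 lists some remaining questions.

## 2 Exact tracking

### 2.1 An obstruction for every architecture

Let $F:\mathbb R^d\times\mathbb R^m\times\mathbb R^q\to\mathbb R^d$ be locally Lipschitz, and consider
$$\dot x_i=F(x_i,p_i,\omega(t)),\qquad i=1,\dots,N.\tag{2.1}$$
No equation is imposed on the memories $p_i$, and $\omega$ now denotes only the parameters of the state equation. For (1.1) we have $q=d(2d+m+2)$.

Fix $t_*\in(0,T)$ and take the targets
$$y_i(t)=a_i+(t-t_*)v_i^\pm\qquad\text{for }\pm(t-t_*)\ge0,\tag{2.2}$$
with data $D=(a_i,v_i^-,v_i^+)_{i\le N}\in\mathbb R^{3dN}$. Let $\mathcal N$ be the set of data for which there are $\bar p_1,\dots,\bar p_N\in\mathbb R^m$ and $w^-,w^+\in\mathbb R^q$ with
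$$v_i^\pm=F(a_i,\bar p_i,w^\pm)\qquad\text{for all $i$ and both signs.}$$

**Theorem 2.1.** *Let $m<2d$ and $N>2q$. Then $\mathcal N$ has measure zero. Moreover, for every $D\notin\mathcal N$ and $R>0$ there is $\kappa>0$ with the following property.*

*Suppose that (2.1) holds on $[0,T]$, that $|\omega|,|x_i|,|p_i|\le R$, and that the $p_i$ are $\Lambda$-Lipschitz with $\Lambda\ge1$. Then $E_1>0$, and*
$$E_\infty\ge\frac{\kappa}{\Lambda\,(1+\mathrm{TV}(\omega))},\qquad E_1\ge\frac{\kappa}{\Lambda^2\,(1+\mathrm{TV}(\omega))}.\tag{2.3}$$
*For fixed $R$, the same $\kappa$ works for all data in a neighbourhood of $D$.*

**Corollary 2.2 (Polygonal targets).** *The following are equivalent.*

1. *For every $N$, all distinct inputs and all collision-free, continuous, piecewise affine targets, some $L^\infty$ control in (1.1) gives $x_i=y_i$ on $[0,T]$ for all $i$.*
2. *$m\ge2d$.*

The implication from 2 to 1 is essentially the construction of [9]. The converse is the new part.

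The same threshold appears for a continuum of inputs, the setting of universal tracking approximation in [9]. On $\Omega=[0,1]^d$, let $\theta$ be the first coordinate of $\xi$, and put
$$v^-(\xi)=(\theta^2,\dots,\theta^{d+1}),\qquad v^+(\xi)=(\theta^{d+2},\dots,\theta^{2d+1}),$$
$$M(\xi,t)=\xi+\min\{t,t_*\}\,v^-(\xi)+(t-t_*)_+\,v^+(\xi).$$
Write $x(\xi,t)$ for the state of (1.1).

**Corollary 2.3 (An explicit family).** *If $m\ge2d$, a control of bounded variation gives $x=M$ on $\Omega\times[0,T]$. If $m<2d$, no $L^\infty$ control does. In that case, for each $R$ there is $\kappa>0$ such that*
$$\|x-M\|_{L^1(\Omega\times(0,T))}\ge\frac{\kappa}{1+\mathrm{TV}(\omega)}\qquad\text{whenever }|\omega|\le R.$$

### 2.2 General targets

Exact tracking of all Lipschitz targets requires a memory that grows with the number of samples.

**Proposition 2.4.** *Fix $N$ distinct inputs. If (1.1) tracks every $N$-tuple of Lipschitz targets exactly with $L^\infty$ controls, then $m\ge N-2d-2$. Conversely, $m=N$ suffices.*

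## 3 Optimal tracking rates

### 3.1 Statements

Let $\mathcal U(K,g,R)$ be the set of controls for which $(-\tau,T)$ splits into at most $K$ intervals, on each of which $\omega$ is a polynomial of degree at most $g$ with $|\omega^{(j)}|\le R$ for $0\le j\le g$. The switching times are free. For $g=0$, the number $K$ counts the successive sets of weights.

For $k\in\{0,1,\dots,\infty\}$, let $\mathcal Y^k$ be the set of targets $y=(y_1,\dots,y_N)$ that are $C^k$ on $[0,T]$ and $C^\infty$ on each closed interval of some partition $0=T_0<\dots<T_J=T$.

At a knot, the one-sided derivatives of orders $1,\dots,j$ of one target have
$$\mu_k(j)=\big(j+(j-k)_+\big)\,d$$
independent components. Define
$$r=\max\{\,j:\ 0\le j\le g+1,\ \ \mu_k(j)\le m\,\}.\tag{3.1}$$
Thus $r=\min\{\lfloor m/2d\rfloor,g+1\}$ for $k=0$, and $r=\min\{\lfloor m/d\rfloor,g+1\}$ for $k=\infty$.

**Theorem 3.1 (Upper bound).** *Let $d+m\ge2$, let the inputs be distinct, and let $y\in\mathcal Y^k$ be collision-free. There are $R_0,K_0,\kappa'$ such that, for every $K\ge K_0$, some $\omega\in\mathcal U(K,g,R_0)$ in (1.1) gives*
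$$E_\infty\le\kappa'K^{-r-1}.$$
*If the targets are piecewise polynomial of degree at most $r$, one can obtain $E_\infty=0$.*

Fix $t_*\in(0,T)$. For $y\in\mathcal Y^k$ and $s\ge1$, let
$$D_s(y)\in\mathbb R^{N(d+\mu_k(s))}$$
list the values $y_i(t_*)$, the left derivatives of orders $1\le j\le s$, and the right derivatives of orders $k<j\le s$. Every such list with distinct values $y_i(t_*)$ comes from a collision-free element of $\mathcal Y^k$: cut off the nonconstant Taylor terms close to $t_*$.

**Theorem 3.2 (Lower bound).** *There is $N_0$, depending only on $d$ and $g$, with the following property. For all $N\ge N_0$, $m\ge0$ and $k$, there is a set $\mathcal N'$ of measure zero such that, whenever $y\in\mathcal Y^k$ and $D_{r+1}(y)\notin\mathcal N'$, for all inputs and every $R$ there is $\kappa>0$ for which the solutions of (1.1) satisfy*
$$E_1\ge\kappa K^{-r-1}\qquad\text{for all }K\ge1\text{ and }\omega\in\mathcal U(K,g,R).$$

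The word *generic* in this paper refers to the condition $D_{r+1}(y)\notin\mathcal N'$.

**Corollary 3.3.** *Under the hypotheses of both theorems, for every fixed $R\ge R_0$,*
$$\inf_{\mathcal U(K,g,R)}E_1\ \asymp\ \inf_{\mathcal U(K,g,R)}E_\infty\ \asymp\ K^{-r-1}\qquad(K\to\infty).$$

The restriction $j\le g+1$ in (3.1) comes from the form of (1.1). The restriction $\mu_k(j)\le m$ holds much more generally.

**Theorem 3.4 (Smooth architectures).** *Consider $\dot x=F(x,p,\omega)$, $\dot p=H(x,p,\omega)$, where $F,H$ are smooth and $\omega\in\mathbb R^q$. Suppose that $\mu_k(s)>m$ and $N>2(g+1)q$. For $y\in\mathcal Y^k$ with $D_s(y)$ outside a set of measure zero, and every $R$, there is $\kappa>0$ such that*
$$E_1\ge\kappa K^{-s}$$
*for all $K\ge1$, all $\omega\in\mathcal U(K,g,R)$ and all solutions with $|x_i|,|p_i|\le R$ on $[0,T]$.*

Hence, when $g$ is large enough, the single memory neuron in (1.1) achieves an order that no fixed smooth architecture with the same memory can exceed on sufficiently many generic targets.

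**Remark 3.5 (Approximate controllability).** For $d\ge2$, arbitrary continuous targets can be tracked to any accuracy with $m=0$. Indeed, after smoothing, the curves $y_i-y_j$ have images of measure zero. Small generic translations therefore remove all collisions, and Theorem 3.1 applies.

For $d=1$, one memory state is necessary because scalar flows preserve order. It is also sufficient. Keep distinct constant labels $p_i$, and on each short time step add the increments of the targets by the second move of Lemma B.1. The excursions are at most a fixed multiple of the largest increment.

**Remark 3.6 (Size of the weights).** The bound on the weights cannot be dropped. With $m=d$, one can follow collision-free polygonal targets by stopping the state at each knot for a time $1/\Lambda$, overwriting the velocities by the first move of Lemma B.1, and catching up at the next knot. This uses a fixed number of switches and memory weights of size $O(\Lambda)$, and gives $E_\infty=O(1/\Lambda)$. So the dependence on $\Lambda$ in the first inequality of (2.3) is sharp for $d\le m<2d$.

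### 3.2 Ideas of the proofs

1. If a trajectory follows its target with error much smaller than $h^s$ during a piece of length $h$, its first $s$ derivatives are nearly correct.
2. The weights are shared by all samples. When $N$ is large, these derivatives must therefore be stored in the individual memories.
3. The weights may jump at a corner, but the memory is continuous. It must hold the left and the right derivatives at the same time, which takes $\mu_k(s)$ coordinates.
4. Conversely, $rd$ memory coordinates let (1.1) reproduce the equation $x^{(r+1)}=w\sigma(\langle c,x\rangle+f)$. For $r=1$ this is an undamped version of the Momentum ResNet studied in [9]. The remaining coordinates are slowly loaded with the jumps at the next knot.

The alternation of two registers in [9] does not suffice for step 4. On a fine grid both registers are in constant use, and neither has time to prepare a corner with bounded weights. We therefore write into the active register while it is being read.

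## 4 Conclusion

The memory size $2d$ of [9] is optimal for exact tracking of polygonal paths. Under a bound on the weights, it is also the least memory that improves on chattering at generic common corners.

Three questions remain. The upper bound assumes that the targets do not collide, which is a real restriction when $d=1$. We have not optimized the dependence of the constants on $N$. Finally, we do not know the optimal rates when all the weights may grow with $K$.

## Appendix A. Proofs: exact tracking

### A.1 Proof of Theorem 2.1

**1. The exceptional set.** The set $\mathcal N$ is the image of the locally Lipschitz map
$$\big((a_i,\bar p_i)_i,w^-,w^+\big)\longmapsto\big(a_i,\ F(a_i,\bar p_i,w^-),\ F(a_i,\bar p_i,w^+)\big)_i .$$
Its domain has dimension $N(d+m)+2q<3dN$, so $\mathcal N$ has measure zero.

Let $\mathcal N_R$ be the compact image of the set where all of $a_i,\bar p_i,w^\pm$ have norm at most $R$. Measure distances in $\mathbb R^{3dN}$ by the largest Euclidean norm of a block in $\mathbb R^d$. Choose $\delta>0$ such that all data in a bounded neighbourhood of $D$ are at distance at least $\delta$ from $\mathcal N_R$. The constants below are uniform in this neighbourhood.

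**2. One side of the corner is wrong.** Put $e_i=x_i-y_i$ and $z_i=(x_i(t_*),p_i(t_*))$. By the choice of $\delta$, one of the following holds:

- (a) $\max_i|e_i(t_*)|\ge\delta$;
- (b) for one of the two signs, $\max_i|F(z_i,w)-v_i^\pm|\ge\delta$ for every $|w|\le R$.

Let $L\ge1$ bound both $|F|$ and its Lipschitz constant in each argument on the set $|x|,|p|,|w|\le R$. The $x_i$ are $L$-Lipschitz. In case (a), both errors are therefore bounded below by a positive constant.

In case (b), set
$$\rho=\frac1\Lambda\min\Big\{t_*,\ T-t_*,\ \frac{\delta}{4L(L+1)}\Big\},$$
and let $S$ be the interval of length $\rho$ adjacent to $t_*$ on the side given by (b). For $t\in S$ and $|w|\le R$,
$$|F(x_i(t),p_i(t),w)-F(z_i,w)|\le L(L+\Lambda)\rho\le\delta/4.$$
Hence $\max_i|\dot e_i|\ge3\delta/4$ almost everywhere on $S$, and $E_1>0$.

**3. The cost of oscillating.** Suppose $\mathrm{TV}(\omega)<\infty$ and take $\omega$ right-continuous. Split $S$ by starting a new interval whenever $\omega$ has moved by $\delta/(4L)$ from its value at the start of the current one. This produces
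$$n\le1+4L\,\mathrm{TV}(\omega)/\delta$$
intervals.

On each such interval $I$, apply (b) to the initial value of $\omega$. We obtain an index $i$ and a unit vector $\nu$ with $\langle\nu,\dot e_i\rangle\ge\delta/2$ almost everywhere on $I$. Thus $\int_I|e_i|\ge\delta|I|^2/8$. By the Cauchy–Schwarz inequality,
$$\int_S\max_i|e_i|\,dt\ge\frac{\delta\rho^2}{8n}.$$
The left side is at most $E_1$ and at most $\rho E_\infty$. This proves (2.3). ∎

### A.2 Proof of Corollary 2.2

If $m\ge2d$, apply the last statement of Theorem 3.1 with $k=g=0$, so that $r=1$.

If $m<2d$, take $N>2q$. The data for which (2.2) is collision-free form a nonempty open set, so one of them lies outside $\mathcal N$. Any $L^\infty$ control satisfies the hypotheses of Theorem 2.1 for some $R$ and $\Lambda$, and hence has $E_1>0$. ∎

### A.3 Proof of Corollary 2.3

**1. Construction.** Let $m=2d$; further coordinates can be left unused. On $(-\tau,0)$ keep the state fixed, put $\lambda=(t+\tau)/\tau$, and take
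$$c=(1,0,\dots,0),\qquad f=-\lambda,\qquad u=\tau^{-1}\big(j(j-1)\lambda^{j-2}\big)_{j=2}^{2d+1}.$$
For $\theta\in[0,1]$, Taylor's formula gives $\theta^j=\int_0^1j(j-1)\lambda^{j-2}\sigma(\theta-\lambda)\,d\lambda$. Hence $p(0)=(v^-(\xi),v^+(\xi))$, whose entries are nonnegative.

On $(0,T)$ take $W=I$, with $C=(I\,|\,0)$ before $t_*$ and $C=(0\,|\,I)$ after $t_*$, and set all other controls to zero. Then $x=M$.

**2. Obstruction.** Let $m<2d$. For fixed $w^\pm$, the map
$$(a,p)\mapsto\big(a,F(a,p,w^-),F(a,p,w^+)\big)$$
agrees at each point with one of at most $4^d$ affine maps, one for each activation pattern. Since $d+m<3d$, its image lies in a union of $4^d$ affine hyperplanes of $\mathbb R^{3d}$. Take $N>\max\{2q,\,3d\cdot4^d\}$. Then $D\notin\mathcal N$ whenever no $3d+1$ of its triples lie in a hyperplane.

The constant $1$ and the components of
$$\xi\mapsto\big(\xi+t_*v^-(\xi),\ v^-(\xi),\ v^+(\xi)\big)$$
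are linearly independent polynomials. The determinants expressing the above condition are therefore nonzero polynomials in $\xi_1,\dots,\xi_N$, and some tuple of interior points of $\Omega$ satisfies it. Theorem 2.1 then excludes exact tracking.

For fixed $R$, the bound (2.3) holds uniformly for tuples in a product of small balls $B_1\times\dots\times B_N$ around this tuple. Averaging over the product gives
$$\frac{\kappa}{1+\mathrm{TV}(\omega)}\le\sum_i\frac1{|B_i|}\int_{B_i}\int_0^T|x-M|\,dt\,d\xi,$$
which proves the claim after changing $\kappa$. ∎

### A.4 Proof of Proposition 2.4

Choose Lipschitz targets whose joint velocity $\dot y\in\mathbb R^{dN}$ is constant on each interval $(2^{-j-1}T,2^{-j}T)$, and takes each value of a countable dense subset of the unit ball infinitely often.

Suppose they are tracked exactly with $|\omega|\le R$. Letting $t\to0$ shows that the compact set
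$$\big\{\big(F(y_i(0),p_i(0),w)\big)_i:\ |w|\le R\big\}$$
contains the unit ball. It is a Lipschitz image of a subset of $\mathbb R^q$. Hence $d(2d+m+2)=q\ge dN$.

Conversely, let $m=N$. By Lemma B.1 we can reach $x_i(0)=y_i(0)$ with $p_i(0)$ the $i$-th basis vector. Then take $u=0$, $A=0$, $W=I$, $C=(\dot y_1|\cdots|\dot y_N)$ and $b_1=-b_2=\beta(1,\dots,1)$, with $\beta$ large. This gives $\dot x_i=\dot y_i$. ∎

## Appendix B. Proofs: optimal rates

### B.1 Two lemmas

Suppose that the numbers $\alpha_i=\langle c,\zeta_i\rangle$ associated with points $\zeta_1,\dots,\zeta_N$ are pairwise at distance at least $\gamma>0$. Label them in increasing order, and set
$$f_j=\gamma-\alpha_j,\qquad G_{ij}=\sigma(\alpha_i+f_j).\tag{B.1}$$
The matrix $G$ is lower triangular with diagonal entries $\gamma$, so it is invertible.

The first lemma is contained in [9, 10]. We include a proof for completeness.

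**Lemma B.1 (Preparation).** *Let $d+m\ge2$ and let the inputs be distinct. If the points $a_i\in\mathbb R^d$ are distinct, or the points $\bar p_i\in\mathbb R^m$ are distinct, some piecewise constant control gives $(x_i(0),p_i(0))=(a_i,\bar p_i)$ for all $i$.*

*Proof.* Let $m\ge1$. Two moves are available.

1. If the $x_i$ are distinct, freeze them and run the $N$ neurons of (B.1) in turn in the memory equation. This adds arbitrary prescribed vectors to the $p_i$.
2. If the $p_i$ are distinct, freeze them and do the same in the state equation, with $A=0$. This adds arbitrary prescribed vectors to the $x_i$.

If the $\bar p_i$ are distinct, use move 1 and then move 2. Otherwise, make the memories distinct, move the states to the $a_i$, and write the $\bar p_i$.

If $m=0$, then $d\ge2$. Choose orthogonal coordinates $x=(x',x'')\in\mathbb R\times\mathbb R^{d-1}$ such that $x'$ separates the inputs and also separates the $a_i$. Use the same three moves with $(x',x'')$ in place of $(x,p)$. ∎

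**Lemma B.2 (One step).** *Let $n\ge1$, and let $y$ be collision-free and $C^n$ on a compact interval $S$. There are $h_0,R_1>0$ such that the following holds for every $I=[t_0,t_0+h]\subset S$ with $h\le h_0$.*

*(i) There are controls $(w,c,f)$, bounded by $R_1$ and constant on each of $nN$ equal subintervals of $I$, with this property. The solutions of*
$$x_i^{(n)}=w\,\sigma(\langle c,x_i\rangle+f),\qquad x_i^{(j)}(t_0)=y_i^{(j)}(t_0)\quad(0\le j<n)\tag{B.2}$$
*satisfy $x_i^{(j)}(t_0+h)=y_i^{(j)}(t_0+h)$ for $0\le j<n$, and $|x_i-y_i|\le R_1h^n$ on $I$. If $y^{(n)}=0$ on $I$, one can take $w=0$.*

*(ii) For these solutions and any vectors $\Delta_1,\dots,\Delta_N$, there is a function $\tilde u$, constant on the same subintervals, with*
$$|\tilde u|\le R_1\max_i|\Delta_i|,\qquad\int_I\tilde u\,\sigma(\langle c,x_i\rangle+f)\,dt=h\Delta_i\quad\text{for all }i.$$

*Proof.* **1. Choice of the neurons.** By compactness there is $\gamma>0$ such that, for every $t_0\in S$, some unit vector $c$ makes the numbers $\langle c,y_i(t_0)\rangle$ pairwise $\gamma$-separated. Use (B.1) with $\zeta_i=y_i(t_0)$. The $f_j$, $G$ and $G^{-1}$ are bounded uniformly in $t_0$.

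Split $[0,1]$ into $N$ equal intervals $I_j$, and each $I_j$ into $n$ equal intervals $I_{j,l}$. On $t_0+hI_{j,l}$ take $f=f_j$ and $w=w_{j,l}\in\mathbb R^d$.

**2. Matching the moments.** By Taylor's formula, the conditions at $t_0+h$ are equivalent to
$$\int_0^1\lambda^a\,(x_i-y_i)^{(n)}(t_0+h\lambda)\,d\lambda=0\qquad(0\le a<n,\ 1\le i\le N).$$
Write this system as $\mathcal Lw+\mathcal E(w)=b$, where
$$(\mathcal Lw)_{i,a}=\sum_{j\le i}G_{ij}\sum_lw_{j,l}\int_{I_{j,l}}\lambda^a\,d\lambda,\qquad b_{i,a}=\int_0^1\lambda^ay_i^{(n)}(t_0+h\lambda)\,d\lambda .$$
The term $\mathcal E(w)$ is the error made by replacing $x_i(t)$ with $y_i(t_0)$ inside $\sigma$. It is continuous in $w$.

The map $\mathcal L$ is block triangular. Its diagonal blocks are invertible, because a polynomial of degree less than $n$ with zero integral on $n$ disjoint open intervals has $n$ roots and so vanishes. Hence there is $B\ge1$, independent of $t_0$ and $h$, with $\|\mathcal L^{-1}\|\le B$ and $|b|\le B$.

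For $|w|\le2B^2$ and $h\le1$, Gronwall's lemma gives $|x_i(t)-y_i(t_0)|=O(h)$ uniformly. Thus $|\mathcal E(w)|=O(h)\le B$ for small $h$. The map
$$w\mapsto\mathcal L^{-1}(b-\mathcal E(w))$$
then sends the ball of radius $2B^2$ into itself, and Brouwer's theorem gives a solution. Since $(x_i-y_i)^{(n)}$ is bounded and the lower derivatives vanish at $t_0$, we have $|x_i-y_i|=O(h^n)$. If $y^{(n)}=0$, then $w=0$ gives $x_i=y_i$.

**3. Writing.** The matrix
$$N\int_{I_j}\sigma\big(\langle c,x_i(t_0+h\lambda)\rangle+f_j\big)\,d\lambda=G_{ij}+O(h)$$
has a uniformly bounded inverse for small $h$. Taking $\tilde u$ constant on each $t_0+hI_j$ proves (ii). ∎

### B.2 Proof of Theorem 3.1

Divide each interval $[T_{l-1},T_l]$ into $\ell$ equal steps, with $\ell$ large.

**1. The case $r=0$.** Lemma B.1 gives $x_i(0)=y_i(0)$. For $n=1$, equation (B.2) is a special case of the state equation. Applying Lemma B.2 on every step gives $E_\infty=O(\ell^{-1})$, because the error vanishes at the end of each step.

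**2. Reproducing a higher-order equation.** Let $r\ge1$ and $k'=\min\{k,r\}$. Use $\mu_k(r)$ memory coordinates, written as $p=(V,Z)$. Here $V$ is an $\mathbb R^d$-valued polynomial of degree less than $r$ in an auxiliary variable $\theta$, and $Z=(Z^j)_{k'<j\le r}$ with $Z^j\in\mathbb R^d$.

Take $A=0$, $W=I$, $b_1=-b_2=\beta(1,\dots,1)$, and
$$C(t)p=V|_{\theta=t},\qquad u(t)=\Big(w(t)\frac{(\theta-t)^{r-1}}{(r-1)!},\ \tilde u(t)\Big).$$
Where $w$ and $\tilde u$ are constant, these controls are polynomials in $t$ of degree at most $r-1\le g$.

Write $V_t$ for the polynomial stored at time $t$. As long as $|V_t(t)|\le\beta$, the state equation reads
$$\dot x(t)=V_{t_0}(t)+\int_{t_0}^t\frac{(t-t')^{r-1}}{(r-1)!}\,w(t')\,\sigma\big(\langle c(t'),x(t')\rangle+f(t')\big)\,dt'.$$
This is the integral form of (B.2) with $n=r+1$. Moreover, $V_t$ is the Taylor polynomial of degree $r-1$ of $\dot x$ at $t$.

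The solutions constructed below have velocities bounded independently of $\ell$. We fix $\beta$ above this bound, so that they do solve (1.1).

**3. Between two knots.** By Lemma B.1, at time $0$ we may arrange that $x_i=y_i(0)$, that $V_i$ is the right Taylor polynomial of $\dot y_i$, and that $Z_i=0$.

Suppose that the first two properties hold at $T_{l-1}$, with $Z_i$ independent of $\ell$. Apply Lemma B.2(i) with $n=r+1$ on each step. The error is $O(\ell^{-r-1})$ throughout. At $T_l$ we have $x_i=y_i(T_l)$, and $V_i$ is the left Taylor polynomial of $\dot y_i$.

The register $Z$ does not affect the state on this interval. If $l<J$, use Lemma B.2(ii) to move it, in $\ell$ equal increments, to
$$Z_i^j=y_i^{(j)}(T_l+)-y_i^{(j)}(T_l-),\qquad k'<j\le r.$$
The increments are $O(1/\ell)$, so $\tilde u$ is bounded independently of $\ell$.

**4. Passing a knot.** The right Taylor polynomial of $\dot y_i$ at $T_l$ is now $V_i+\iota_lZ_i$, where
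$$\iota_lZ=\sum_{k'<j\le r}Z^j\,\frac{(\theta-T_l)^{j-1}}{(j-1)!}.$$
From $T_l$ on, use $(V+\iota_lZ,Z)$ as the coordinates on the memory space. The memory itself does not jump. Only the controls $C$ and $u$ are multiplied by invertible matrices, which do not depend on $\ell$. In the new coordinates the hypothesis of step 3 holds at $T_l$, and we continue.

**5. Counting.** In all cases the controls and their derivatives on each piece are bounded independently of $\ell$. They have at most $K_1+J\ell(r+1)N$ pieces, where $K_1$ counts the preparation. Taking the largest $\ell$ allowed by $K$ proves the estimate.

If the targets are piecewise polynomial of degree at most $r$, we take $w=0$ on every step, and the tracking is exact. ∎

### B.3 Proof of Theorem 3.2

Put $s=r+1$.

**1. Formal derivatives.** An activation pattern $\chi\in\{0,1\}^{d+1}$ replaces each of the $d+1$ occurrences of $\sigma$ in (1.1) by zero or by the identity. The resulting system is affine in $(x,p)$. On a polynomial piece of the control, its solutions satisfy
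$$x^{(j)}=\Psi_j^\chi(x,p,\bar\omega),\qquad\bar\omega=(\omega,\dot\omega,\dots,\omega^{(g)}),$$
where $\Psi_j^\chi$ is a polynomial map.

Let $\mathcal N'$ be the set of data $D_s(y)$ for which there are $\bar p_i$, $\bar\omega^\pm$ and patterns $\chi_i^\pm$ with
$$y_i^{(j)}(t_*\pm)=\Psi_j^{\chi_i^\pm}\big(y_i(t_*),\bar p_i,\bar\omega^\pm\big)\tag{B.3}$$
for all $i$, all $1\le j\le s$ and both signs.

**2. The set $\mathcal N'$ has measure zero.** By (3.1), either $\mu_k(s)>m$ or $s=g+2$.

Suppose $\mu_k(s)>m$, and let $q_1$ be the total number of scalar controls in (1.1). Then $\mathcal N'$ lies in finitely many polynomial images of a space of dimension
$$N(d+m)+2(g+1)q_1.$$
This is less than $N(d+\mu_k(s))$ once $N>2(g+1)q_1$. Since $m<2(g+2)d$ in this case, $q_1$ is bounded in terms of $d$ and $g$.

Suppose $s=g+2$. The memory enters the state equation only through
$$C(t)p(t)=C(t)p(t_0)+\int_{t_0}^tC(t)u(t')\,\sigma\big(\langle c(t'),x(t')\rangle+f(t')\big)\,dt',$$
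and the same holds for each pattern. Therefore $\Psi_j^\chi$ is a polynomial in three groups of variables:

- the state $x$ and the $g+1$ vectors $C^{(a)}p\in\mathbb R^d$;
- the $(g+1)^2$ vectors $C^{(a)}u^{(b)}\in\mathbb R^d$;
- the derivatives of orders $0,\dots,g$ of $W,A,b_1,b_2,c,f$.

The last two groups are shared by all samples, and have
$$q_2=(g+1)^2d+(g+1)(2d^2+3d+1)$$
components. The values and left derivatives in (B.3) have $Nd(g+3)$ components. They lie in finitely many polynomial images of a space of dimension $Nd(g+2)+q_2$. Thus $\mathcal N'$ has measure zero once $Nd>q_2$, whatever $m$ is.

The two cases together define $N_0(d,g)$.

**3. A small error determines the derivatives.** Fix $y$, the inputs and $R$. From now on, implied constants may depend on these and on the fixed parameters, but not on $K$ or $\omega$.

Let $I=[t_0,t_0+h]$, with $h\le1$, be an interval on which $\omega$ is polynomial and $y$ is smooth. Set
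$$\eta(I)=h^{-s-1}\int_I\max_i|x_i-y_i|\,dt.$$
We claim that for each $i$ there is a pattern $\chi$ such that
$$\big|y_i^{(j)}(t_0+)-\Psi_j^\chi\big(y_i(t_0),p_i(t_0),\bar\omega(t_0+)\big)\big|\lesssim\eta(I)+h,\qquad1\le j\le s.\tag{B.4}$$

Drop the index $i$. Let $Y$ be the Taylor polynomial of degree $s$ of $y|_I$ at $t_0$, and put $\varepsilon=(\eta(I)+h)h^{s+1}$. Then $\int_I|x-Y|\lesssim\varepsilon$. Define
$$\hat p(t)=p(t_0)+\int_{t_0}^tu\,\sigma(\langle c,Y\rangle+f)\,dt',$$
$$\hat x(t)=x(t_0)+\int_{t_0}^t\big(W\vec\sigma(AY+C\hat p+b_1)+b_2\big)\,dt'.$$
Since $\sigma$ is Lipschitz, $\sup_I|p-\hat p|\lesssim\varepsilon$, and then $\sup_I|x-\hat x|\lesssim\varepsilon$. Hence $\int_I|\hat x-Y|\lesssim\varepsilon$.

The function $\langle c,Y\rangle+f$ is a polynomial of degree at most $g+s$. So $\hat p$ is piecewise polynomial, with degree and number of pieces bounded in terms of $g$ and $s$. The same follows for the components of $AY+C\hat p+b_1$.

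Consequently there is a subinterval $I'$ with $|I'|\gtrsim h$ on which none of these $d+1$ arguments of $\sigma$ changes sign. Let $\chi$ be the corresponding pattern. On $I'$, the function $\hat x-Y$ is a polynomial of bounded degree. Equivalence of norms on such polynomials, after rescaling, gives
$$\sup_{I'}|(\hat x-Y)^{(j)}|\lesssim h^{-j-1}\varepsilon\le\eta(I)+h,\qquad0\le j\le s.$$

On $I'$, the pair $(Y,\hat p)$ solves the affine system of pattern $\chi$, with the additional forcing $(Y-\hat x)'$ in the state equation. Differentiating this system up to $s-1$ times yields, for $t_1\in I'$,
$$Y^{(j)}(t_1)=\Psi_j^\chi\big(Y(t_1),\hat p(t_1),\bar\omega(t_1)\big)+O(\eta(I)+h),\qquad 1\le j\le s.$$
The functions $Y^{(j)}$ for $0\le j\le s$, $\hat p$ and $\bar\omega$ are uniformly bounded and Lipschitz on $I$. Replacing $t_1$ by $t_0$ therefore costs $O(h)$, which proves (B.4).

**4. Every piece on one side is inaccurate.** Let $D_s(y)\notin\mathcal N'$. The memories $p_i(t_*)$ and the jets $\bar\omega$ range over fixed bounded sets. By compactness there is $\delta>0$ such that, for all $\bar p_i$ and $\bar\omega^\pm$ in these sets and all patterns, some equation in (B.3) fails by at least $\delta$.

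Take $\rho\in(0,1)$ so small that the windows $[t_*-\rho,t_*]$ and $[t_*,t_*+\rho]$ lie in $[0,T]$ and $y$ is smooth on each of them. Cut both windows at the switching times of $\omega$.

Suppose that each window contains a piece $I$ with $\eta(I)\le\rho$. Apply (B.4) to these two pieces. The memories are uniformly Lipschitz across switching times, so $p_i(t_0)=p_i(t_*)+O(\rho)$ for both pieces. The targets and their one-sided derivatives also vary by $O(\rho)$ on each window. Thus all the equations (B.3) hold up to $O(\rho)$, with $\bar p_i=p_i(t_*)$. We fix $\rho$ small enough, independently of $K$ and $\omega$, for this to contradict the choice of $\delta$.

Hence, in one of the windows, every piece has $\eta(I)>\rho$. That window has at most $K$ pieces, of total length $\rho$. By convexity,
$$E_1\ge\rho\sum_I|I|^{s+1}\ge\rho^{s+2}K^{-s}.\qquad∎$$

### B.4 Proof of Theorem 3.4

On each polynomial piece, $x^{(j)}=\Psi_j(x,p,\bar\omega)$ with $\Psi_j$ smooth. Define the exceptional set by (B.3), without patterns. The first count in step 2 above shows that it has measure zero.

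On an interval $I$ as in step 3, the derivative of order $s+1$ of $x_i-y_i$ is uniformly bounded. The Taylor polynomial of degree $s$ of $x_i-y_i$ at $t_0$ therefore has norm $O((\eta(I)+h)h^{s+1})$ in $L^1(I)$. Equivalence of norms gives
$$|x_i^{(j)}(t_0+)-y_i^{(j)}(t_0+)|\lesssim\eta(I)+h,\qquad0\le j\le s.$$
Since $\Psi_j$ is Lipschitz on bounded sets, (B.4) follows. The memories are uniformly Lipschitz because $H$ is bounded on bounded sets, so step 4 applies unchanged. ∎
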